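# Reducing Stable to Supported Models in DatalogMTL with Negation: Possible over ℤ, Impossible over ℚ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximation Fixpoint Theory gives DatalogMTL$^\neg$ two semantics that falsify unfounded facts (stable and well-founded) and two that inspect only single rule applications (supported and Kripke-Kleene). We ask whether the first kind can be compiled into the second using auxiliary predicates, when variables range over finitely many constants. Over the integers, we translate every program, independently of the data, into one whose supported models project exactly onto its stable models. The translation is polynomial if the numbers in the program are written in unary. Consequently, stable reasoning over the integers is PSPACE-complete in data complexity, where the best known upper bound was EXPSPACE, and EXPSPACE-complete in combined complexity. Over the rationals no such translation exists, of any size: the stable models of one propositional program are not definable in existential monadic second-order logic. For propositional programs, the well-founded semantics likewise reduces to the Kripke-Kleene semantics over the integers, but not over the rationals.

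## 1 Introduction

DatalogMTL [4] is a rule language for temporal data in which Datalog atoms may carry metric temporal operators. Its extension DatalogMTL$^\neg$ [22] allows unrestricted negation in rule bodies. Recursion can run towards both the past and the future. For instance, the following rules say that a leak persists until it is repaired, and is presumed to date back to the last inspection:

$$\begin{aligned}\mathit{Leak}(x)&\leftarrow \boxminus_{[1,1]}\mathit{Leak}(x)\wedge \mathsf{not}\ \mathit{Repaired}(x),\\ \mathit{Leak}(x)&\leftarrow \boxplus_{[1,1]}\mathit{Leak}(x)\wedge \mathsf{not}\ \mathit{Inspected}(x).\end{aligned}$$

Here, leaks on two consecutive days can justify each other although no leak was ever observed. A *supported* model tolerates this, as it only requires every fact to come from the data or from an applicable rule. A *stable* model requires a derivation that is neither circular nor an infinite regress.

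This requirement is the expensive part of the known decision procedure. Wałęga et al. [22] check it by complementing Büchi automata. They thereby place stable reasoning over the integers in EXPSPACE in data complexity, against a PSPACE lower bound. They reach PSPACE for programs that propagate information in one direction, with bounded data. Over the rationals, they prove undecidability.

Pollaci [16] recently used Approximation Fixpoint Theory (AFT) to obtain the stable, supported, well-founded and Kripke-Kleene models of DatalogMTL$^\neg$ from a single operator. This raises the question of how these semantics are related. Without time, stable models reduce to the models of Clark's completion, that is, to supported models, once auxiliary predicates are allowed [2, 6, 11]. A temporal version of this fact would turn non-monotonic temporal reasoning into classical temporal satisfiability.

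We show that the answer depends on the timeline. Throughout, variables range over a finite set of constants.

1. *A translation over $\mathbb Z$.* Every program $\Pi$ has a translation $\Pi^*$ whose supported models project exactly onto the stable models of $\Pi$, for all datasets. It is polynomial if the interval endpoints of $\Pi$ are written in unary (Theorem 3.1).
2. *Tight complexity.* With all numbers in binary, stable reasoning over $\mathbb Z$ is PSPACE-complete in data complexity and EXPSPACE-complete in combined complexity (Theorem 4.1). This closes the gap left in [22]. Over $\mathbb Q$, the same upper bounds hold on inputs that have finitely many stable models (Theorem 4.2).
3. *No translation over $\mathbb Q$.* The stable models of a fixed propositional program are not the projections of the supported models of any program, nor of the models of any first-order sentence about order, distances and unary predicates (Theorem 5.1).
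4. *The three-valued semantics.* For propositional programs, the Kripke-Kleene semantics can simulate the well-founded one over $\mathbb Z$, but not over $\mathbb Q$ (Theorems 6.1 and 6.2). With variables, brave stable reasoning over $\mathbb Z$ defines a query that neither of them defines, even on ordered data (Theorem 6.3).

Section 2 fixes the notation. Section 3 presents the translation, and Section 4 derives the complexity bounds. Section 5 proves the impossibility result, and Section 6 treats the well-founded and Kripke-Kleene models. Section 7 discusses related work and the origin of the techniques.

## 2 Preliminaries

### 2.1 AFT

Let $L$ be a complete lattice, and let $A\colon L\times L\to L$ be monotone in its first argument. Put $\Gamma(y)=\operatorname{lfp}A(\cdot,y)$. This is also the least pre-fixpoint of $A(\cdot,y)$, and it is reached by transfinite iteration from the bottom element. An element $x$ is *supported* if $A(x,x)=x$, and *stable* if $\Gamma(x)=x$. Stable elements are supported.

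Suppose that $A$ is also antitone in its second argument. Then $\Psi(x,y)=(A(x,y),A(y,x))$ is a consistent approximator [8] on the pairs with $x\le y$. These pairs are ordered by $(x,y)\le_p(x',y')$ iff $x\le x'$ and $y'\le y$. A pair is *three-valued supported* if it is a fixpoint of $\Psi$, and *three-valued stable* if $x=\Gamma(y)$ and $y=\Gamma(x)$. Both families have a $\le_p$-least member, called the *Kripke-Kleene* and the *well-founded* fixpoint, respectively.

In [8, 16], the two least fixpoints defining stability are taken below $y$ and above $x$. This gives the same notion, because any fixpoint of $A(\cdot,y)$ bounds $\Gamma(y)$, and $\Gamma(x)\ge\Gamma(y)=x$.

### 2.2 DatalogMTL$^\neg$

The *timeline* $\mathbb T$ is $\mathbb Z$ or $\mathbb Q$. Intervals in programs and datasets are non-empty and have endpoints in $\mathbb T\cup\{\pm\infty\}$. *Formulas* are built from $\top$, $\bot$ and function-free relational atoms $P(\mathbf s)$ using $\wedge$, $\vee$, $\mathsf{not}$ and the operators $\Diamond^+_\delta$, $\Diamond^-_\delta$, $\boxplus_\delta$, $\boxminus_\delta$, $\mathcal U_\delta$, $\mathcal S_\delta$, where $\delta$ is a non-negative interval. A *metric atom* is a formula without $\wedge$, $\vee$ and $\mathsf{not}$.

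An *interpretation* $I$ assigns a set $I(t)$ of ground relational atoms to each $t\in\mathbb T$. The formula $\varphi\,\mathcal U_\delta\,\psi$ holds at $t$ if there is a *witness* $t'$ with $t'-t\in\delta$ such that $\psi$ holds at $t'$ and $\varphi$ holds throughout $(t,t')$. The formulas $\Diamond^+_\delta\varphi$ and $\boxplus_\delta\varphi$ hold at $t$ if $\varphi$ holds somewhere, respectively everywhere, in $t+\delta$. The operators $\mathcal S$, $\Diamond^-$ and $\boxminus$ are the mirror images. We write $\bigcirc^d$ for $\boxplus_{[d,d]}$ if $d>0$, and for $\boxminus_{[-d,-d]}$ if $d<0$. We let $\bigcirc^0\varphi=\varphi$.

A *rule* $M\leftarrow B$ has as body $B$ a conjunction of metric atoms and negated metric atoms. Its head $M$ is $\top$ or a relational atom, preceded by any number of boxes. The rule is *safe* if each head variable occurs in a positive body atom, outside the left operands of $\mathcal S$ and $\mathcal U$. A *program* is a finite set of safe rules. It is *propositional* if all its predicates are nullary. A *dataset* $\mathcal D$ is a finite set of facts $P(\mathbf c)@\delta$.

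Rules are grounded over a finite non-empty set $C$ that contains the constants of the program and the dataset, and we count $C$ as part of the data. This is no restriction for stable models. By safety they mention no other constants, so one extra constant can stand for an infinite vocabulary. Predicates introduced by a translation are *auxiliary* and do not occur in the input datasets. The *projection* of an interpretation forgets them.

As an intermediate language we use *extended programs*, which are finite sets of rules $P(\mathbf s)\leftarrow\varphi$ with an arbitrary formula $\varphi$ and no safety condition. Every program can be read as an extended program: repeatedly replace $\boxplus_\delta M\leftarrow B$ by $M\leftarrow\Diamond^-_\delta B$, treat $\boxminus_\delta$ symmetrically, and drop the rules with head $\top$.

To evaluate a formula *in a pair* $(X,J)$ of interpretations, evaluate its maximal subformulas $\mathsf{not}\ \psi$ in $J$ and the remaining relational atoms in $X$. Given $\mathcal D$ and $\Pi$, let $A(X,J)(t)$ consist of the atoms that $\mathcal D$ asserts at $t$, and the heads of ground rules whose body holds at $t$ in $(X,J)$. For programs, the resulting $\Psi$ is the approximator of [16]. Section 2.1 now defines the supported, stable, Kripke-Kleene and well-founded *models of $\mathcal D$ and $\Pi$*. Supported and stable models are two-valued unless we say otherwise. By [16], the stable models are those of [22]. A fact is entailed *bravely* if it holds in some stable model, and *cautiously* if it holds in all of them.

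We use three standard devices.

*Constraints.* We write $\leftarrow B$ for $\mathit{Fail}\leftarrow B\wedge\mathsf{not}\ \mathit{Fail}$, with $\mathit{Fail}$ fresh. This rule discards exactly those supported or stable models in which $B$ holds at some time.

*Completion.* For a ground atom $a$, let $\hat a$ be a new atom that holds exactly where $\mathcal D$ asserts $a$. Let $\operatorname{comp}(\Pi)$ be the conjunction of the formulas $a\leftrightarrow\hat a\vee\bigvee\varphi$, where $\varphi$ ranges over the bodies of the ground rules with head $a$. An interpretation is a supported model iff $\operatorname{comp}(\Pi)$ holds at every time.

*Doubling* (cf. [12]). The program $\Pi^{(2)}$ has two auxiliary copies $P_1,P_2$ of each predicate $P$ of a program $\Pi$. For $i=1,2$, it contains $P_i(\mathbf x)\leftarrow P(\mathbf x)$ and a copy of each rule of $\Pi$, with index $i$ on the head and the positive atoms, and index $3-i$ on the negated atoms. It also contains $\leftarrow P_1(\mathbf x)\wedge\mathsf{not}\ P_2(\mathbf x)$. Reading the two copies as a pair of interpretations identifies the supported (stable) models of $\Pi^{(2)}$ with the three-valued supported (stable) models of $\Pi$, since the defining equations are the same.

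## 3 Stable Models as Supported Models over the Integers

In this section $\mathbb T=\mathbb Z$, and $\|\Pi\|$ denotes the size of $\Pi$ with endpoints in unary.

The facts of a stable model are derived at ordinal stages. The translation guesses how the stages of facts at equal or adjacent times compare, and certifies that the guess contains no infinite regress.

**Example 3.1.** With the rule $P\leftarrow\bigcirc^1P$ and no data, making $P$ true everywhere gives a supported model that is not stable. Its dependencies have no cycle, so excluding cycles is not enough. With the fact $Q@[0,0]$ and the rules $Q\leftarrow\bigcirc^{-1}Q$ and $P\leftarrow\boxplus_{[0,\infty)}Q$, the atom $P$ is derived only after infinitely many stages. So requiring finite derivations is too much.

We first make all positive dependencies local, apart from unbounded boxes.

**Definition 3.1.** An extended program is *normal* if each of its rules has one of the following forms.

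- A *local rule* $P(\mathbf s)\leftarrow \bigcirc^{d_1}Q_1(\mathbf s_1)\wedge\dots\wedge\bigcirc^{d_m}Q_m(\mathbf s_m)\wedge N$, where $m\ge0$, $d_i\in\{-1,0,1\}$, and $N$ is a conjunction of negated formulas.
- A *box rule* $P(\mathbf x)\leftarrow\boxplus_{[0,\infty)}Q(\mathbf x)$, of *direction* $1$, or $P(\mathbf x)\leftarrow\boxminus_{[0,\infty)}Q(\mathbf x)$, of direction $-1$. Here $P$ is auxiliary and heads no other rule.

**Lemma 3.1.** *From an extended program $\Pi$ one can compute, in time polynomial in $\|\Pi\|$, a normal extended program whose stable models project exactly onto those of $\Pi$, for every dataset. No new negated formulas arise, and any common bound on the arities and on the number of variables per rule is preserved.*

*Proof.* We treat the future operators; the past ones are symmetric. Write $\mathcal U$ for $\mathcal U_{[1,\infty)}$, and read $\bigcirc^j$ as $j$ copies of $\bigcirc^1$. Outside negations, replace $\Diamond^+_\delta\varphi$ by $\top\,\mathcal U_\delta\,\varphi$ and apply

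$$\begin{aligned}
\varphi\,\mathcal U_{[a,b]}\,\psi&\equiv\bigvee_{a\le j\le b}\Big(\bigcirc^j\psi\wedge\bigwedge_{0<l<j}\bigcirc^l\varphi\Big), &\boxplus_{[a,b]}\varphi&\equiv\bigwedge_{a\le j\le b}\bigcirc^j\varphi,\\
\varphi\,\mathcal U_{[a,\infty)}\,\psi&\equiv\bigcirc^{a-1}(\varphi\,\mathcal U\,\psi)\wedge\bigwedge_{0<l<a}\bigcirc^l\varphi\quad(a\ge1), &\boxplus_{[a,\infty)}\varphi&\equiv\bigcirc^a\boxplus_{[0,\infty)}\varphi,\\
\varphi\,\mathcal U_{[0,\infty)}\,\psi&\equiv\psi\vee(\varphi\,\mathcal U\,\psi).
\end{aligned}\tag{1}$$

The result has polynomially many distinct subformulas. Regarding negated formulas as leaves, introduce for each subformula $\theta$ an auxiliary atom $Z_\theta$ whose arguments are the variables of $\theta$. Replace each rule $P(\mathbf s)\leftarrow\varphi$ by $P(\mathbf s)\leftarrow Z_\varphi$. Give $Z_\top$ a rule with empty body, and $Z_\bot$ no rule. Add $Z_\theta\leftarrow\theta$ for every other leaf $\theta$. For the compound subformulas, add

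$$\begin{gathered}
Z_{\varphi\wedge\psi}\leftarrow Z_\varphi\wedge Z_\psi,\qquad Z_{\varphi\vee\psi}\leftarrow Z_\varphi,\qquad Z_{\varphi\vee\psi}\leftarrow Z_\psi,\\
Z_{\bigcirc^1\varphi}\leftarrow\bigcirc^1Z_\varphi,\qquad Z_{\boxplus_{[0,\infty)}\varphi}\leftarrow\boxplus_{[0,\infty)}Z_\varphi,\\
Z_{\varphi\mathcal U\psi}\leftarrow\bigcirc^1Z_\psi,\qquad Z_{\varphi\mathcal U\psi}\leftarrow\bigcirc^1Z_\varphi\wedge\bigcirc^1Z_{\varphi\mathcal U\psi}.
\end{gathered}$$

Fix an interpretation $J'$ with projection $J$, and consider the old and the new operator with second arguments $J$ and $J'$. Negated formulas mention no auxiliary predicate, so they have the same values in both. For an interpretation $X$ of the original predicates, let $X^+$ extend $X$ by making $Z_\theta$ true where $\theta$ holds in $(X,J)$.

If $X$ is a pre-fixpoint of the old operator, then $X^+$ is one of the new operator. Conversely, let $Y$ be a pre-fixpoint of the new operator, with projection $X$. Induction on $\theta$, and for $\mathcal U$ on the distance to a witness, gives $X^+\subseteq Y$. Hence $X$ is a pre-fixpoint of the old operator. The least pre-fixpoint of the new operator is therefore $\Gamma(J)^+$. So $J'$ is stable iff $J$ is stable and $J'=J^+$. ∎

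Next comes the combinatorial core. Let $\mathit{At}$ be a finite set of ground atoms. A *node* is a pair $u=(a,t)\in\mathit{At}\times\mathbb Z$, and $\operatorname{time}(u)=t$. We identify interpretations with sets of nodes. Two nodes are *close* if their times differ by at most $1$.

**Definition 3.2.** A *local order* is a reflexive relation $\succeq$ on nodes that relates only close nodes, and such that $u\succeq v\succeq w$ implies $u\succeq w$ whenever $u$ and $w$ are close. We write $u\sim v$ if $u\succeq v\succeq u$, and $u\succ v$ if $u\succeq v$ and $v\not\succeq u$. A *descent* is a finite or infinite sequence $v_0\succeq v_1\succeq\cdots$. Its steps of the form $v_i\succ v_{i+1}$ are *strict*.

**Lemma 3.2.** *If a finite descent leads from $u$ to a node $v$ close to $u$, then $u\succeq v$. If it has a strict step, then $u\succ v$.*

*Proof.* We use induction on the number $n$ of steps. The case $n\le1$ is clear. If $n\ge2$, some inner node $v_i$ has close neighbours $v_{i-1},v_{i+1}$. Otherwise every step would change the time by the same amount $\pm1$, and $u,v$ would not be close. These three nodes are pairwise close, so $\succeq$ is a preorder on them. Hence $v_{i-1}\succeq v_{i+1}$, strictly if one of the two steps is strict. Delete $v_i$ and apply the induction hypothesis. ∎

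**Definition 3.3.** For $e\in\{1,-1\}$, write $u\to_e v$ if $u\succeq v$ and $\operatorname{time}(v)=\operatorname{time}(u)+e$. A *certificate in direction $e$* consists of sets of nodes $\mathit{Keep}$ and $\mathit{Pend}$, and a set $\mathit{Tick}\subseteq\mathbb Z$, such that:

- (C1) $u\in\mathit{Keep}$ iff there is $v\in\mathit{Keep}$ with $u\to_e v$ and $u\sim v$;
- (C2) for every $t$ there is $t'\in\mathit{Tick}$ with $e(t'-t)\ge0$;
- (C3) if $\operatorname{time}(u)\in\mathit{Tick}$, then $u\in\mathit{Keep}\cup\mathit{Pend}$;
- (C4) if $u\in\mathit{Pend}$, $u\to_e v$ and $v\notin\mathit{Keep}$, then $v\in\mathit{Pend}$ and $\operatorname{time}(v)\notin\mathit{Tick}$.

Informally, $\mathit{Keep}$ marks the stages that persist forever in direction $e$. The other two sets verify that no path in this direction avoids $\mathit{Keep}$ forever.

**Proposition 3.1.**

1. *If a local order has certificates in both directions, then no descent has infinitely many strict steps.*
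2. *Let $\rho$ map nodes to ordinals, and let $u\succeq v$ iff $u,v$ are close and $\rho(u)\ge\rho(v)$. This local order has certificates in both directions.*

*Proof.* For Item 1, suppose that a descent has infinitely many strict steps. By Lemma 3.2, no node occurs in it infinitely often. As $\mathit{At}$ is finite and consecutive nodes are close, its times tend to $+\infty$ or to $-\infty$. By symmetry assume the former, and use the certificate in direction $1$. For each $t$ from the starting time onwards, let $u_t$ be the first node of the descent with time $t$. By Lemma 3.2, $u_t\to_1u_{t+1}$ for all these $t$, and infinitely many of these steps are strict.

We claim that only finitely many $u_t$ lie in $\mathit{Keep}$. Otherwise, with $n=|\mathit{At}|$, choose times $t_0<\dots<t_n$ with $u_{t_i}\in\mathit{Keep}$ and with a strict step between any two of them. By (C1), each $u_{t_i}$ is joined by a chain of $\sim$-steps to a node $w_i$ with time $t_n$. For $i<j$, there is a descent from $w_i$ back to $u_{t_i}$, then to $u_{t_j}$, and then to $w_j$. It has a strict step, so $w_i\succ w_j$ by Lemma 3.2. This gives $n+1$ distinct nodes with the same time, which is impossible.

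By the claim and (C2), there is $t\in\mathit{Tick}$ such that $u_{t'}\notin\mathit{Keep}$ for all $t'\ge t$. By (C3), $u_t\in\mathit{Pend}$. Repeated use of (C4) shows that no $t'>t$ lies in $\mathit{Tick}$, contradicting (C2).

For Item 2, by symmetry let $e=1$. Let $\mathit{Keep}$ consist of the nodes $u$ such that, at every time $t\ge\operatorname{time}(u)$, some node has the value $\rho(u)$. Then (C1) holds. Along an infinite $\to_1$-path the value of $\rho$ is eventually constant, so the path enters $\mathit{Keep}$. By König's lemma, for every $t$ there is therefore $t^+>t$ such that no $\to_1$-path avoiding $\mathit{Keep}$ leads from time $t$ to time $t^+$.

Put $t_0=0$, $t_{i+1}=t_i^+$ and $\mathit{Tick}=\{t_i\mid i\ge0\}$. Let $\mathit{Pend}$ consist of the last nodes of the $\to_1$-paths, possibly of length $0$, that start at a time in $\mathit{Tick}$ and avoid $\mathit{Keep}$. Conditions (C2) and (C3) are immediate. Condition (C4) holds because such a path never reaches the next tick. ∎

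We now define the translation of a normal extended program $\Pi$. For all predicates $P,Q$ of $\Pi$, all $d\in\{-1,0,1\}$ and all $e\in\{1,-1\}$, introduce auxiliary predicates $G_{P,Q,d}$, $\mathit{Keep}^e_P$, $\mathit{Pend}^e_P$ and a nullary $\mathit{Tick}^e$.

An *item* is a metric atom $p=\bigcirc^cP(\mathbf s)$ with $P$ a predicate of $\Pi$ and *offset* $c\in\{-1,0,1\}$. At time $t$, a ground item denotes the node $(P(\mathbf s),t+c)$. If $q=\bigcirc^dQ(\mathbf s')$ is an item with $|c-d|\le1$, we abbreviate

$$[p\succeq q]:=\bigcirc^cG_{P,Q,d-c}(\mathbf s,\mathbf s'),\qquad [p\succ q]:=[p\succeq q]\wedge\mathsf{not}\,[q\succeq p].$$

We also write $\mathit{Keep}^e[p]:=\bigcirc^c\mathit{Keep}^e_P(\mathbf s)$, and likewise $\mathit{Pend}^e[p]$.

**Definition 3.4.** The translation $\Pi^*$ consists of the following rules. In (R2) and (R3), $p,q,q'$ range, up to renaming, over the items whose arguments are variables that are all distinct, and $p$ has offset $0$.

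- (R1) $Z(\mathbf x)\leftarrow Z(\mathbf x)$ for each predicate $Z$ of the form $G_{P,Q,d}$, $\mathit{Pend}^e_P$ or $\mathit{Tick}^e$.
- (R2) The constraint $\leftarrow\mathsf{not}\,[p\succeq p]$ and, if the offsets of $q,q'$ differ by at most $1$, the constraint $\leftarrow[p\succeq q]\wedge[q\succeq q']\wedge\mathsf{not}\,[p\succeq q']$.
- (R3) For $e=\pm1$ and $q$ of offset $e$, with $\Diamond^e$ the diamond of that direction:

$$\begin{aligned}
\mathit{Keep}^e[p]&\leftarrow[p\succeq q]\wedge[q\succeq p]\wedge\mathit{Keep}^e[q],\\
&\leftarrow\mathsf{not}\ \Diamond^e_{[0,\infty)}\mathit{Tick}^e,\\
&\leftarrow\mathit{Tick}^e\wedge\mathsf{not}\ \mathit{Keep}^e[p]\wedge\mathsf{not}\ \mathit{Pend}^e[p],\\
&\leftarrow\mathit{Pend}^e[p]\wedge[p\succeq q]\wedge\mathsf{not}\ \mathit{Keep}^e[q]\wedge\mathsf{not}\ \mathit{Pend}^e[q],\\
&\leftarrow\mathit{Pend}^e[p]\wedge[p\succeq q]\wedge\mathsf{not}\ \mathit{Keep}^e[q]\wedge\bigcirc^e\mathit{Tick}^e.
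\end{aligned}$$

- (R4) For each rule $p\leftarrow B$ of $\Pi$, the constraint $\leftarrow B\wedge\mathsf{not}\ p$.
- (R5) For each local rule $p\leftarrow q_1\wedge\dots\wedge q_m\wedge N$ of $\Pi$:
$$p\leftarrow q_1\wedge\dots\wedge q_m\wedge N\wedge[p\succeq p]\wedge[p\succ q_1]\wedge\dots\wedge[p\succ q_m].$$
- (R6) For each box rule of $\Pi$ with head $p$, operand $q$ and direction $e$:
$$p\leftarrow q\wedge\bigcirc^ep\wedge[p\succ q]\wedge[p\succeq\bigcirc^ep].$$

If $\Pi$ is not normal, we first apply Lemma 3.1.

**Theorem 3.1.** *Let $\mathbb T=\mathbb Z$ and let $\Pi$ be an extended program. For every dataset $\mathcal D$, the stable models of $\mathcal D$ and $\Pi$ are exactly the projections of the supported models of $\mathcal D$ and $\Pi^*$.*

*Moreover, $\Pi^*$ is computable in time polynomial in $\|\Pi\|$, and it is a program if $\Pi$ is one. If $k$ bounds the arities and the number of variables per rule in $\Pi$, then $3k$ does so in $\Pi^*$.*

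*Proof.* The bounds follow from the construction. Every head variable of $\Pi^*$ occurs in a positive $G$-atom or in the body of (R1), so the rules are safe. If $\Pi$ is a program, only metric atoms are negated, so $\Pi^*$ is a program.

By Lemma 3.1 we may assume that $\Pi$ is normal. Under the supported semantics, (R1) leaves its predicates unconstrained. Then (R2) says exactly that the $G$-atoms describe a local order, and (R3) says exactly that (C1)–(C4) hold in both directions.

*From supported to stable models.* Let $I$ be the projection of a supported model of $\mathcal D$ and $\Pi^*$. It contains the data and satisfies (R4). Hence $A(I,I)\subseteq I$, and so $\Gamma(I)\subseteq I$. We show that from every node $v\in I\setminus\Gamma(I)$, a finite descent with a strict step leads to a node of $I\setminus\Gamma(I)$. Since $v\notin\Gamma(I)$, the dataset does not assert $v$. So $v$ is supported by an instance of (R5) or (R6).

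In case (R5), the negated part $N$ holds in $I$. The positive premises lie in $I$. They do not all lie in $\Gamma(I)$, for otherwise $v$ would. Thus some premise $u\in I\setminus\Gamma(I)$ satisfies $v\succ u$.

In case (R6), let $v=(P(\mathbf c),t)$, and let $Q(\mathbf c)$ be the operand of the box. Put $v_j=(P(\mathbf c),t+je)$ and $u_j=(Q(\mathbf c),t+je)$. The predicate $P$ has no other rule and no data. By induction on $j\ge0$, the nodes $v_j$ and $u_j$ therefore lie in $I$, and $v_j\succeq v_{j+1}$ and $v_j\succ u_j$. Since $v\notin\Gamma(I)$, some $u_j$ lies outside $\Gamma(I)$. The required descent is $v_0\succeq\dots\succeq v_j\succ u_j$.

If $I\setminus\Gamma(I)$ were non-empty, concatenating these descents would contradict Item 1 of Proposition 3.1. Hence $I$ is stable.

*From stable to supported models.* Let $I=\Gamma(I)$. Put $X_0=\emptyset$ and $X_{\alpha+1}=A(X_\alpha,I)$, with unions at limit ordinals. For $v\in I$, let $\rho(v)$ be the least $\alpha$ with $v\in X_{\alpha+1}$. For $v\notin I$, let $\rho(v)=0$. Extend $I$ by the local order and the certificates from Item 2 of Proposition 3.1. This takes care of (R1)–(R3), and (R4) holds because $A(I,I)=I$.

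If the body of an instance of (R5) or (R6) holds, then so does the body of the original rule, and its head lies in $I$. For (R6), this uses that $p$ holds in $I$ exactly where its box does.

It remains to support each $v\in I$ that is not asserted by the dataset. Let $\alpha=\rho(v)$. Some rule for $v$ has a body that holds in $(X_\alpha,I)$. If the rule is local, its positive premises have values below $\alpha$, so (R5) applies. If it is a box rule, then, in the notation above, all $u_j$ lie in $X_\alpha$. Hence $\rho(u_0)<\alpha$ and $v_1\in X_{\alpha+1}$. Thus $\rho(v_1)\le\alpha$, and (R6) applies. ∎

## 4 The Complexity of Stable Reasoning

Supported models are the models of a classical temporal formula, so Theorem 3.1 yields decision procedures. From now on, input numbers are written in binary.

**Lemma 4.1.** *Let $\mathbb T=\mathbb Z$. Whether a dataset $\mathcal D$ and a ground extended program $\Pi$ have a supported model is decidable in space polynomial in $\|\Pi\|+|\mathcal D|$. This remains true if the model must satisfy, or must violate, a given fact.*

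*Proof.* By (1), $\operatorname{comp}(\Pi)$ is equivalent to a formula of linear temporal logic (LTL) with past that has polynomially many subformulas.

Let $t_-$ and $t_+$ be the least and the greatest among $0$ and the numbers in $\mathcal D$ and the given fact. Consider a binary counter that is $0$ before $t_-$, increases by $1$ at each of the times $t_-,\dots,t_++1$, and is constant afterwards. It has polynomially many bits, and an LTL formula of polynomial size describes it up to a shift of the timeline. Membership of the current time in an input interval is a comparison of the counter with binary constants. So the atoms $\hat a$, and the condition on the given fact, have definitions of polynomial size.

It remains to decide LTL satisfiability over $\mathbb Z$. Give each subformula a letter, and fold $\mathbb Z$ at $0$ into two tracks over $\mathbb N$. The letters are correct iff they obey the Boolean and one-step unfolding laws, the $\mathcal U$-formulas are fulfilled on the forward track, and the $\mathcal S$-formulas are fulfilled on the backward track. This is an LTL formula over $\mathbb N$ of polynomial size, and satisfiability of such formulas is in PSPACE [17]. ∎

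**Theorem 4.1.** *Over $\mathbb Z$, the existence of a stable model, brave entailment and cautious entailment are PSPACE-complete in data complexity and EXPSPACE-complete in combined complexity. The upper bounds also hold for supported models, and for the truth of a fact in some, or in all, three-valued stable or supported models.*

*Proof.* With $k$ as in Theorem 3.1, the grounding of $\Pi^*$ has size polynomial in $\|\Pi\|\cdot|C|^{3k}$, with endpoints in unary. This is polynomial in the data for fixed $\Pi$, and singly exponential in general. Theorem 3.1 and Lemma 4.1 give the upper bounds for stable models. For supported models, omit the translation. For three-valued models, start from $\Pi^{(2)}$.

By [22, Proposition 3.8], existence reduces to brave entailment and to the complement of cautious entailment. It therefore suffices to prove hardness for existence. PSPACE-hardness in data complexity is known, already for negation-free programs with constraints [21], [22, Theorem 5.18].

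For combined complexity we use the usual simulation (cf. [4]). Write the configurations of a deterministic exponential-space machine, with separators, on consecutive blocks of $N$ time points, where $N$ is exponential. The symbol at $t$ is determined by those at $t-N-1$, $t-N$ and $t-N+1$. Negation-free rules of polynomial size express this. The initial configuration needs polynomially many facts, since its blanks form one interval. A constraint forbids the rejecting state. ∎

Over $\mathbb Q$, stable reasoning is undecidable [22]. We show next that this is due entirely to inputs with infinitely many stable models.

We use the discretization familiar from [20]. Let $\varepsilon=1/d$, where $d$ is the product of the denominators of the endpoints in $\Pi$. The *grid* consists of the points $x+j\varepsilon$, where $j\in\mathbb Z$ and $x$ is $0$ or a finite endpoint in $\mathcal D$. The *cells* are the grid points and the open intervals between consecutive grid points. An interpretation is *cellular* if it is constant on every cell.

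**Lemma 4.2.** *Let $\mathbb T=\mathbb Q$, let $\Pi$ be a program, and let $\mathcal D$ be a dataset.*

1. *In a cellular interpretation, or a pair of them, every ground formula with finite endpoints in $\varepsilon\mathbb Z$ is constant on each cell. The operators $A$ and $\Gamma$ preserve cellularity, and both components of the Kripke-Kleene model are cellular.*
2. *If there are finitely many stable models, then all of them are cellular.*

*Proof.* Let $H$ be the group of order automorphisms $g$ of $\mathbb Q$ that fix every grid point and satisfy $g(t+\varepsilon)=g(t)+\varepsilon$. These maps preserve the dataset, and the relation $t'-t\in\delta$ for every $\delta$ with finite endpoints in $\varepsilon\mathbb Z$. Hence their action on interpretations commutes with the evaluation of formulas, and with $A$, $\Gamma$ and $\Psi$.

Let $s<t$ lie in one cell, and let $N\ge1$. Choose $s=s_0<\dots<s_N=t$. Take an increasing piecewise linear bijection of the cell that maps $s_i$ to $s_{i+1}$ for $i<N$. Repeat it with period $\varepsilon$, and use the identity elsewhere. This gives $g\in H$ with $g^N(s)=t$.

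Taking $N=1$ shows that the cellular interpretations are exactly the $H$-invariant ones, and Item 1 follows. For Item 2, suppose that there are $n$ stable models. Each $g\in H$ permutes them, so $g^{n!}$ fixes all of them. Taking $N=n!$ shows that each stable model agrees at $s$ and $t$. ∎

**Theorem 4.2.** *Over $\mathbb Q$, existence, brave entailment and cautious entailment for cellular stable models are in PSPACE in data complexity and in EXPSPACE in combined complexity. On inputs with finitely many stable models, the same algorithms solve the unrestricted problems.*

*Proof.* Enumerate the cells in increasing order as $(c_i)_{i\in\mathbb Z}$, with $c_0=\{0\}$. Even indices denote points, and odd indices denote open intervals. Let $m$ be the number of grid points in $[0,\varepsilon)$, which is at most linear in $|\mathcal D|$. Adding $\varepsilon$ maps $c_i$ onto $c_{i+2m}$. We view cellular interpretations as interpretations over $\mathbb Z$. The dataset and the queried fact are converted in polynomial time, by replacing each interval with the indices of the cells that it meets.

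Add the fact $\mathit{Pt}@[0,0]$ and the rules $\mathit{Pt}\leftarrow\bigcirc^{\pm2}\mathit{Pt}$ and $\mathit{Op}\leftarrow\bigcirc^1\mathit{Pt}$. These derive $\mathit{Pt}$ exactly at the even indices and $\mathit{Op}$ exactly at the odd ones.

Let $\delta$ have endpoints $a\varepsilon$ and $b\varepsilon$, possibly with $b=\infty$, and let $t\in c_i$. The numbers $j$ for which $c_{i+j}$ meets $t+\delta$ form an integer interval with endpoints $2ma$ and $2mb$. For even $i$ it has the brackets of $\delta$; call it $\delta_0$. For odd $i$ it contains its finite endpoints; call it $\delta_1$.

Ground $\Pi$, and read it as an extended program. Whenever $0\in\delta$, rewrite $\varphi\,\mathcal U_\delta\,\psi$ as $\psi\vee(\varphi\,\mathcal U_{\delta\setminus\{0\}}\,\psi)$, or as $\psi$ if $\delta=[0,0]$. Then, from the inside out, replace

$$\begin{aligned}
\boxplus_\delta\varphi\quad&\text{by}\quad(\mathit{Pt}\wedge\boxplus_{\delta_0}\varphi)\vee(\mathit{Op}\wedge\boxplus_{\delta_1}\varphi),\\
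\varphi\,\mathcal U_\delta\,\psi\quad&\text{by}\quad(\mathit{Pt}\wedge(\varphi\,\mathcal U_{\delta_0}\,\chi))\vee(\mathit{Op}\wedge\varphi\wedge(\varphi\,\mathcal U_{\delta_1}\,\chi)),
\end{aligned}$$

where $\chi=\psi\wedge(\mathit{Pt}\vee\varphi)$. Diamonds are special cases of $\mathcal U$, and past operators are symmetric. The second replacement is correct because, for $t<t'$, the interval $(t,t')$ meets the cells strictly between those of $t$ and $t'$, and meets each of these two cells iff it is open.

For cellular $J$, the iteration of $A(\cdot,J)$ stays cellular by Lemma 4.2. Once $\mathit{Pt}$ and $\mathit{Op}$ have their values, the new extended program performs the same iteration. Its stable models thus correspond to the cellular stable models of $\mathcal D$ and $\Pi$. With endpoints in unary, its size is polynomial in $|\mathcal D|$ for fixed $\Pi$, and singly exponential in general. Now apply Theorem 3.1 and Lemma 4.1. The last claim follows from Item 2 of Lemma 4.2. ∎

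## 5 No Translation over the Rationals

In this section $\mathbb T=\mathbb Q$. We show that Theorem 3.1 has no counterpart, whatever size is allowed for the translation. Let $\Pi_0$ be the following propositional program:

$$\begin{aligned}
W&\leftarrow\mathsf{not}\ \overline W, & \overline W&\leftarrow\mathsf{not}\ W,\\
\mathit{Fw}&\leftarrow W\wedge\bigcirc^{-2}\mathit{Fw}, & \mathit{Fw}&\leftarrow W\wedge\bigcirc^{-2}\overline W\wedge\boxplus_{[1,3]}\mathit{StartOk},\\
\mathit{Bw}&\leftarrow W\wedge\bigcirc^{2}\mathit{Bw}, & \mathit{Bw}&\leftarrow W\wedge\bigcirc^{2}\overline W\wedge\boxminus_{[0,1]}\mathit{EndOk}\wedge\boxplus_{[0,1]}\mathit{EndOk},
\end{aligned}$$

$$\begin{aligned}
\mathit{EndOk}&\leftarrow\mathit{Fw}, &\mathit{EndOk}&\leftarrow\overline W, &\mathit{EndOk}&\leftarrow\bigcirc^2W,\\
\mathit{StartOk}&\leftarrow\mathit{Bw}, &\mathit{StartOk}&\leftarrow\overline W, &\mathit{StartOk}&\leftarrow\bigcirc^{-2}W.
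\end{aligned}$$

The dataset is empty. We call the interval $(2k,2k+1)$ *slot* $k$.

**Definition 5.1.** Let $Y\subseteq(0,1)$, and let $\lambda,\mu\colon Y\to\{1,\dots,n\}$. The *wire* of $x\in Y$ is the set $\{x+2k\mid k\in\mathbb Z,\ -\lambda(x)\le k\le\mu(x)\}$. In the interpretation $I_{\lambda,\mu}$, the atoms $W$, $\mathit{Fw}$ and $\mathit{Bw}$ hold exactly on the wires, $\overline W$ holds exactly off the wires, and $\mathit{StartOk}$ and $\mathit{EndOk}$ hold everywhere.

**Lemma 5.1.** *Suppose that for each $k\in\{1,\dots,n\}$ there is $y_k\in Y$ with $\lambda(y_k)=\mu(y_k)=k$. If $\lambda=\mu$, then $I_{\lambda,\mu}$ is a stable model of $\Pi_0$. If $\lambda(x)>\mu(x)$ for some $x$, then it is not.*

*Proof.* Let $I=I_{\lambda,\mu}$. It is closed under the rules, so $\Gamma(I)\subseteq I$. In the computation of $\Gamma(I)$, the atoms $W$ and $\overline W$ receive their values from $I$. Then $\mathit{EndOk}$ is derived everywhere except at the last points of wires, where it needs $\mathit{Fw}$. Likewise, $\mathit{StartOk}$ is derived everywhere except at the first points of wires, where it needs $\mathit{Bw}$. The atom $\mathit{Fw}$ can enter a wire only at its first point, and $\mathit{Bw}$ only at its last point. Each then spreads along the whole wire.

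For $t$ in slot $k$, the interval $[t+1,t+3]$ contains slot $k+1$ and meets no other slot. The interval $[t-1,t+1]$ contains slot $k$ and meets no other slot. Therefore:

- $\mathit{Fw}$ is derived on the wire of $x$ once, and only once, $\mathit{Bw}$ has been derived on the wires of all $y$ with $\lambda(y)=\lambda(x)-1$;
- $\mathit{Bw}$ is derived on the wire of $x$ once, and only once, $\mathit{Fw}$ has been derived on the wires of all $y$ with $\mu(y)=\mu(x)$.

If $\lambda=\mu$, induction on $\lambda(x)$ shows that both atoms are derived on every wire. Hence $\Gamma(I)=I$.

Now let $\mu(x)=i<j=\lambda(x)$. Then $\mathit{Fw}$ on $x$ needs $\mathit{Bw}$ on $y_{j-1}$. For $i<k<j$, $\mathit{Bw}$ on $y_k$ needs $\mathit{Fw}$ on $y_k$, which needs $\mathit{Bw}$ on $y_{k-1}$. Finally, $\mathit{Bw}$ on $y_i$ needs $\mathit{Fw}$ on $x$. No member of this cycle can be derived first, so $\Gamma(I)\ne I$. ∎

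An *EMSO sentence* has the form $\exists Z_1\dots\exists Z_l\,\theta$. The $Z_i$ range over arbitrary subsets of $\mathbb Q$, and $\theta$ is first-order over $<$, unary predicates, rational constants, and the relations $y=x+c$ for $c\in\mathbb Q$. We read ground atoms as unary predicates on the timeline.

**Theorem 5.1.** *No EMSO sentence defines the class of stable models of $\Pi_0$ and the empty dataset over $\mathbb Q$. In particular, this class is not the set of projections of the supported models of any dataset and program.*

*Proof.* The completion of a finitely grounded program, with the atoms $\hat a$ defined from the dataset, is first-order. So the second claim follows from the first.

Suppose that $\exists Z_1\dots\exists Z_l\,\theta$ defines the class. Choose $\varepsilon=1/d$, with $d$ a positive integer, such that all numbers in $\theta$ lie in $\varepsilon\mathbb Z$. Rewrite $\theta$ using only $<$, the relation $\mathit{Succ}(x,y)$ given by $y=x+\varepsilon$, and unary predicates. Constants become singleton predicates. Let $\nu$ be the quantifier rank of the result, and put $R=3^\nu$. The *label* $K(t)$ of a point in a structure $K$ is the set of unary predicates that hold at it. Let $\kappa$ be the number of possible labels. We call $[k\varepsilon,(k+1)\varepsilon)$ *row* $k$.

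*A stable model.* Choose $n>\kappa^{4R}$, and partition $Y=(0,\varepsilon)$ into dense subsets $Y_1,\dots,Y_n$. Let $\lambda=\mu=i$ on $Y_i$. By Lemma 5.1, $I_{\lambda,\mu}$ has an expansion $K$ that satisfies $\theta$.

Put $L=2nd$, so that $L\varepsilon=2n$. The *colour* of $x\in Y$ is the sequence of labels $K(x+k\varepsilon)$ for $-2R\le k\le L+2R$. There are finitely many colours. Choose a non-empty open interval $O\subseteq Y$ in which as few colours as possible occur. Then every colour that occurs in $O$ is dense in $O$.

*Changing one wire.* Pick $x_i\in Y_i\cap O$ for each $i$. Since $n>\kappa^{4R}$, there are $i<j$ such that the colours of $x_i$ and $x_j$ agree at the $4R$ positions $k\notin[0,L]$. Define $K'$ by

$$K'(x_j+k\varepsilon)=K(x_i+k\varepsilon)\qquad(0\le k\le L),$$

and $K'(t)=K(t)$ at all other points. The singleton predicates are unaffected, as they live on $\varepsilon\mathbb Z$. The structure $K'$ expands $I_{\lambda,\mu'}$, where $\mu'(x_j)=i<\lambda(x_j)$ and $\mu'=\mu$ elsewhere. By Lemma 5.1, this interpretation is not stable. We obtain a contradiction by showing that $K'$ satisfies $\theta$.

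*Local isomorphisms.* In $K'$, the point $x_j$ has the colour of $x_i$, and no other colour has changed. So the same colours occur in $O$ in both structures, each of them densely. A back-and-forth construction gives an order automorphism $h_0$ of $O$ such that $h_0(x)$ has in $K'$ the colour that $x$ has in $K$.

Put $h(x+k\varepsilon)=h_0(x)+k\varepsilon$ for $x\in O$ and $k\in\mathbb Z$, and let $h$ be the identity elsewhere. For $z\in\mathbb Z$, let $g_z=h$ if $-R\le z\le L+R$, and let $g_z$ be the identity otherwise. Each $g_z$ is an automorphism of $(\mathbb Q,<,\mathit{Succ})$ that maps every row onto itself. Moreover,

$$K'(g_z(t))=K(t)\quad\text{whenever the row of $t$ is at distance at most $R$ from $z$.}\tag{2}$$

Indeed, in the first case these rows lie in $[-2R,L+2R]$, and in the second case they avoid $[0,L]$.

*The game.* We give Duplicator a winning strategy in the $\nu$-round Ehrenfeucht–Fraïssé game on $K$ and $K'$. Each pebbled pair has the form $(t,g_z(t))$ for an assigned *centre* $z$. Suppose that in round $s$ Spoiler picks a point of row $y$, in either structure. If an earlier pair lies within $3^{\nu-s}$ rows of $y$, Duplicator uses the centre of such a pair. Otherwise she uses the centre $y$. With this centre $z$, she answers by $g_z$ or its inverse.

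After round $s$, pairs with different centres are more than $3^{\nu-s}$ rows apart. This follows by induction, since $3^{\nu-s+1}-3^{\nu-s}>3^{\nu-s}$. Also, every pair lies within $\sum_{s=1}^\nu3^{\nu-s}<R$ rows of its centre, so labels are preserved by (2).

Pairs with the same centre preserve $=$, $<$ and $\mathit{Succ}$, because they use the same automorphism. Pairs with different centres are more than one row apart. They are therefore unrelated by $\mathit{Succ}$, and their order is determined by their rows. So Duplicator wins, and $K'$ satisfies $\theta$. ∎

This proof uses interpretations that change infinitely often within a bounded interval. Theorem 6.2 gives a second obstruction that uses only cellular ones.

## 6 The Well-Founded and Kripke-Kleene Models

The well-founded model relates to the Kripke-Kleene model as stable models relate to supported ones. We compare the two by cutting supported models at time $0$.

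Fix a ground extended program $\Pi$, and an integer $r\ge1$ that bounds its finite endpoints. The *window* of a supported model records, for each $t\in[-r,r]$, which subformulas of $\operatorname{comp}(\Pi)$ hold at $t$. The *splice* of two interpretations, or of two datasets, agrees with the first at times $t\le0$ and with the second at times $t>0$.

**Lemma 6.1.** *On either timeline, let $I_i$ be a supported model of $\mathcal D_i$ and $\Pi$, for $i=1,2$. If their windows are equal, then the splice of $I_1$ and $I_2$ is a supported model of $\Pi$ and the splice of $\mathcal D_1$ and $\mathcal D_2$.*

*Proof.* We show by induction that each subformula has in the splice its value from $I_1$ at times $t\le0$, and its value from $I_2$ at times $t\ge0$. As the windows are equal, these statements then extend to $t\le r$ and $t\ge-r$, respectively.

Atoms and Boolean connectives are immediate. By symmetry and the duality of boxes and diamonds, it suffices to treat $\theta=\varphi\,\mathcal U_\delta\,\psi$. At $t\ge0$, its value depends only on non-negative times. At $t\le0$ with $\delta$ bounded, it depends only on times up to $r$.

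Finally, let $t\le0$ and let $\delta$ be unbounded. Then $\theta$ holds at $t$ iff either it has a witness $t'\le r$, or $\varphi$ holds on $(t,0]$ and $\theta$ holds at $0$. At time $0$, the formula $\theta$ has in the splice its value from $I_2$, which is also its value in $I_1$. So both alternatives evaluate as in $I_1$. ∎

**Theorem 6.1.** *Let $\mathbb T=\mathbb Z$ and let $\Pi$ be a propositional program. There is a propositional program $\Pi'$, with an auxiliary copy $P^\circ$ of each predicate $P$ of $\Pi$, such that the following holds for all $\mathcal D$ and $t$. The value of $P^\circ$ at $t$ in the Kripke-Kleene model of $\mathcal D$ and $\Pi'$ equals the value of $P$ at $t$ in the well-founded model of $\mathcal D$ and $\Pi$.*

*Proof.* Let $\Pi^\sharp=(\Pi^{(2)})^*$. By doubling and Theorem 3.1, $P$ is true at $t$ in the well-founded model iff $P_1$ holds at $t$ in all supported models of $\Pi^\sharp$. It is false iff $P_2$ holds at $t$ in none of them.

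A dataset is a bi-infinite word whose letters $\alpha$ are sets of predicates of $\Pi$, and which is eventually constant in both directions. Call two left parts $u,u'$ of such words equivalent if, for every right part $w$, the well-founded models for $uw$ and $u'w$ agree at all positions of $w$. The class $[u\alpha]$ is determined by $[u]$ and $\alpha$.

There are finitely many classes. To see this, let $u$ end at time $0$, and collect the windows of all supported models of $\Pi^\sharp$ for all words $uw$. If $u'$ yields the same collection, Lemma 6.1 turns each supported model for $uw$ into one for $u'w$ that agrees with it on $w$, and conversely. So $u$ and $u'$ are equivalent, and there are only finitely many collections.

Define classes of right parts symmetrically. The well-founded values at the displayed letter of $u\alpha v$ depend only on the triple $([u],\alpha,[v])$. Let $\Pi'$ contain the rules

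$$\begin{aligned}
\mathit{Letter}_\alpha&\leftarrow\textstyle\bigwedge_{P\in\alpha}P\wedge\bigwedge_{P\notin\alpha}\mathsf{not}\ P,\\
\mathit{Left}_{[\cdots\alpha\alpha]}&\leftarrow\boxminus_{[0,\infty)}\mathit{Letter}_\alpha,\\
\mathit{Left}_{[u\alpha]}&\leftarrow\bigcirc^{-1}\mathit{Left}_{[u]}\wedge\mathit{Letter}_\alpha\wedge\mathsf{not}\ \boxminus_{[0,\infty)}\mathit{Letter}_\alpha,
\end{aligned}$$

and their mirror images for predicates $\mathit{Right}_{[v]}$. The predicates of $\Pi$ head no rule of $\Pi'$, so they and the $\mathit{Letter}$ atoms are two-valued in the Kripke-Kleene model. On the constant left tail the third rule is blocked. There the correct $\mathit{Left}$ atom is true and all others are false. By induction this holds at every later time, and the same argument applies to $\mathit{Right}$.

For each triple, let $B=\bigcirc^{-1}\mathit{Left}_{[u]}\wedge\mathit{Letter}_\alpha\wedge\bigcirc^1\mathit{Right}_{[v]}$. Add $P^\circ\leftarrow B$ if the triple makes $P$ true, and $P^\circ\leftarrow B\wedge P^\circ$ if it makes $P$ undefined. At each time exactly one $B$ is true and all others are false, so $P^\circ$ has the required value. ∎

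For the negative results it suffices to consider *queries*, that is, classes of datasets over a fixed set of input predicates. A program *defines* a query under the Kripke-Kleene or well-founded semantics if the query consists of the datasets for which an atom $\mathit{Goal}$ is true at time $0$ in that model. Brave and cautious definability are analogous.

**Theorem 6.2.** *Let $\mathbb T=\mathbb Q$. There is a propositional program $\Pi_1$ with the following properties.*

1. *The query that $\Pi_1$ defines under the well-founded semantics is defined by no program under the Kripke-Kleene semantics.*
2. *There is no program whose cellular supported models project exactly onto the stable models of $\Pi_1$ for every input dataset, although $\Pi_1$ always has a single, cellular, stable model.*

*Proof.* The input predicates are $E_1$, $E_2$ and $\mathit{Start}$. For $i=1,2$, the rules are

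$$\begin{gathered}
L_i\leftarrow\bigcirc^{\pm2}L_i,\qquad L_i\leftarrow E_i\wedge\Diamond^-_{[1,3]}\mathit{Done},\qquad \mathit{Done}\leftarrow E_i\wedge L_1\wedge L_2,\\
\mathit{Done}\leftarrow\mathit{Start},\qquad\mathit{Bad}\leftarrow E_1\wedge\mathsf{not}\ \mathit{Done},\qquad\mathit{Goal}\leftarrow\Diamond^-_{[0,\infty)}\mathit{Bad}.
\end{gathered}$$

The values of $L_1$, $L_2$ and $\mathit{Done}$ in $\Gamma(J)$ do not depend on $J$. So the well-founded model is two-valued and is the only stable model. It is cellular by Lemma 4.2.

Let $x_k=k/(n+1)$ for $1\le k\le n$, and put $z_1=-n-1$ and $z_2=0$. For permutations $\pi_1,\pi_2$ of $\{1,\dots,n\}$, let $\mathcal D(\pi_1,\pi_2)$ assert $\mathit{Start}$ at the points $x_1+2z_i$, and $E_i$ at the points $x_{\pi_i(k)}+2(z_i+k)$. Thus $\pi_1$ is listed in consecutive slots before time $0$, and $\pi_2$ in consecutive slots after it.

Call $k$ *complete* if both $L_1$ and $L_2$ are derived on $x_k+2\mathbb Z$. The diamond $\Diamond^-_{[1,3]}$ inspects the preceding slot and no other. Hence $k$ becomes complete once, and only once, its immediate predecessors in both lists, where they exist, are complete. If $\pi_1=\pi_2$, every $k$ becomes complete. Conversely, if every $k$ does, the stages of completion increase strictly along both lists, so $\pi_1=\pi_2$. Therefore $\mathit{Goal}$ is true at $0$ iff $\pi_1\ne\pi_2$.

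Suppose that $\Pi'$ defines this query under the Kripke-Kleene semantics. The data contain no constants, so the grounding of $\Pi'$ is fixed. For given $n$, all our datasets have the same grid, and $O(n)$ cells meet $[-r,r]$. View the Kripke-Kleene model for $\mathcal D(\pi,\pi)$ as a supported model of $\Pi'^{(2)}$. By Lemma 4.2, its window is one of $2^{O(n)}$ possibilities.

For large $n$, two of the $n!$ permutations, say $\pi\ne\pi'$, give the same window. Lemma 6.1 then yields a three-valued supported model of $\mathcal D(\pi,\pi')$ and $\Pi'$ in which $\mathit{Goal}$ is not true at $0$. The Kripke-Kleene model is $\le_p$-below this model, so $\mathit{Goal}$ is not true at $0$ there either. This contradiction proves Item 1.

For Item 2, suppose that such a program exists, and choose one of its cellular supported models for each $\mathcal D(\pi,\pi)$. The same count gives a cellular supported model for some $\mathcal D(\pi,\pi')$ with $\pi\ne\pi'$ in which $\mathit{Goal}$ is false at $0$. Its projection is not the stable model of $\Pi_1$. ∎

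Over $\mathbb Z$, Theorem 4.1 puts all four semantics in PSPACE in data complexity. Theorem 3.1 also shows, without any complexity-theoretic assumption, that their expressive powers differ.

**Theorem 6.3.** *Let $\mathbb T=\mathbb Z$. Some program with variables bravely defines a query that no program defines cautiously, under the well-founded semantics, or under the Kripke-Kleene semantics. This holds even on datasets that contain a linear order on their constants.*

*Proof.* The input predicates are $\mathit{Dom}$, $\mathit{Set}$ and $E$. The rules are

$$\begin{gathered}
\mathit{In}(x)\leftarrow\mathit{Dom}(x)\wedge\mathsf{not}\ \mathit{Out}(x),\qquad\mathit{Out}(x)\leftarrow\mathit{Dom}(x)\wedge\mathsf{not}\ \mathit{In}(x),\\
\leftarrow\mathit{In}(x)\wedge\bigcirc^{\pm1}\mathit{Out}(x),\qquad\mathit{Diff}\leftarrow\mathit{Set}(x)\wedge\mathit{Out}(x),\qquad\mathit{Diff}\leftarrow\mathit{In}(x)\wedge\mathsf{not}\ \mathit{Set}(x),\\
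\mathit{Hit}\leftarrow E\wedge\mathsf{not}\ \mathit{Diff},\qquad\mathit{Goal}\leftarrow\Diamond^-_{[1,\infty)}\mathit{Hit}\wedge\Diamond^+_{[1,\infty)}\mathit{Hit}.
\end{gathered}$$

Take $n$ constants, and two families $\mathcal X,\mathcal Y$ of sets of these constants. The dataset $\mathcal D(\mathcal X,\mathcal Y)$ asserts $\mathit{Dom}$ of every constant, and a fixed linear order, at all times. It lists the members of $\mathcal X$ as extensions of $\mathit{Set}$ at times $-1,-2,\dots$, and those of $\mathcal Y$ at times $1,2,\dots$. It marks the times used by $E$. A stable model chooses one time-independent set $\mathit{In}$. So $\mathit{Goal}$ is bravely entailed at $0$ iff $\mathcal X\cap\mathcal Y\ne\emptyset$.

Suppose that the query is definable in one of the three other ways. By doubling and Theorem 3.1, there is then a program for which $\mathit{Goal}$ holds at $0$ in all supported models iff $\mathcal X\cap\mathcal Y\neq\emptyset$. For each family $\mathcal X$, with complementary family $\overline{\mathcal X}$, choose a supported model for $\mathcal D(\mathcal X,\overline{\mathcal X})$ in which $\mathit{Goal}$ is false at $0$.

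There are $2^{2^n}$ families, but only $2^{n^{O(1)}}$ windows. For large $n$, two families with $\mathcal X\not\subseteq\mathcal X'$ give the same window. Lemma 6.1 yields a supported model for $\mathcal D(\mathcal X,\overline{\mathcal X'})$ in which $\mathit{Goal}$ is false at $0$. This contradicts $\mathcal X\cap\overline{\mathcal X'}\ne\emptyset$. ∎

## 7 Comparison with Previous Work

*DatalogMTL.* Pollaci [16] defines the four semantics and proves that the stable models agree with those of [22], without studying complexity or expressive power. PSPACE data complexity was known for negation-free programs [20, 21], for stratified programs [18], and for forward- or backward-propagating programs over $\mathbb Z$ with bounded data [22]. Theorem 4.1 removes all these restrictions over $\mathbb Z$. Over $\mathbb Q$, Theorem 4.2 replaces stratification by the weaker condition of having finitely many stable models. This condition is a promise on the input, which the algorithm does not test.

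*Completion.* Without time, stable models can be captured by adding loop formulas [14], level numberings [11], or comparison predicates [2] to the completion. The idea behind (R2), (R4) and (R5) is the ordered completion of Asuncion, Lin, Zhang and Zhou [2]. That construction is for finite structures and compares arbitrary pairs of facts. Ours compares only facts at equal or adjacent times, excludes infinite regress, and allows transfinite derivations.

Temporal loop formulas are known for splittable programs [1] and for past-present programs on finite traces [5]. In both classes the past cannot depend on the future. For arbitrary formulas of temporal equilibrium logic, satisfiability is EXPSPACE-complete [3], so no polynomial reduction to LTL exists at that level of generality.

*Automata.* The closest precedent for our upper bound is the work of Eiter and Šimkus [9]. They apply two-way alternating automata [19] to bidirectional programs with function symbols, and obtain a PSPACE bound for normal core programs with one function symbol. Their rules have finitely many premises, and they have no interval data. Our certificates also draw on automata theory. Sequences of local orders are used for constraint LTL [7], and $\mathit{Pend}$ and $\mathit{Tick}$ are a form of the breakpoint construction of Miyano and Hayashi [15]. Theorem 3.1 expresses the whole stability check by non-ground rules that need neither the data nor an order on the constants.

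*Inexpressibility.* In Theorem 5.1 we modify a structure after its monadic witnesses have been chosen, as in the lower bounds for monadic NP [10]. The use of two permutations in Theorem 6.2 follows the argument of Kari and Moore for acyclic pictures [13]. Theorem 6.3 uses the standard fooling set for set disjointness from communication complexity.

## 8 Conclusions and Future Work

Over the integers, and with finitely many constants, the stable models of every DatalogMTL$^\neg$ program are the projections of the supported models of another program. This settles the complexity of stable reasoning, and it reduces that task to LTL satisfiability. Over the rationals, no translation with this property exists. For propositional programs, the well-founded and Kripke-Kleene semantics show the same dependence on the timeline.

Two questions are left unanswered. First, Theorem 6.1 covers only propositional programs, and we do not know whether a data-independent version holds for programs with variables. Second, Theorem 5.1 and Item 2 of Theorem 6.2 concern translations that preserve all models, or all cellular models. They do not rule out weaker reductions over $\mathbb Q$, such as ones that preserve only the existence of a model and use auxiliary predicates that are not cellular.
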